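\documentclass[letterpaper,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Loss of Whittle Indexability and Near-Optimal Scheduling in Large Integrated Sensing and Communication Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study age of information scheduling for a base station that serves at most $M$ out of $N$ sources per slot, by sensing, by communication, or by doing both jointly. We use the model of Zanni, Assaad and Soleymani, in which communication is the most reliable mode, sensing is the cheapest, and the joint mode is the least reliable and the most costly. We first show that the Whittle index approach breaks down. If the joint mode is strictly less reliable than communication, indexability fails at every discount factor above an explicit value $\gamma^*$, apart from possible exceptions that can accumulate only at $\gamma^*$. This value cannot be lowered: indexability holds up to $\gamma^*$ when sensing and communication cost the same and the joint mode is no better than time sharing. We then schedule without indices. For the average cost and all $N$ and $M$, we determine the optimal cost per source to within $2L_{\max}$, where $L_{\max}$ is the largest mean time needed to sense and deliver one sample. An explicit policy that never uses the joint mode achieves this accuracy. For every discount factor, and for the average cost, a second policy is within a factor $1+O(\sqrt{\log M/M})$ of optimal as $M$ grows, with an absolute constant. Consequently, for the average cost and bounded $L_{\max}$, the better of the two policies is asymptotically optimal as $N\to\infty$, uniformly in $M$.
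\end{abstract}

\section{Introduction}\label{sec:intro}

A remote monitor can act only on the information that has reached it. The age of information (AoI), the time since the freshest delivered sample was taken, measures how outdated this information is \cite{kaul,yates}. When many sources compete for a few channels, AoI minimization is a restless bandit problem, and the usual tool is the Whittle index \cite{whittle,weber}. This index exists only if each source is \emph{indexable}, meaning that a larger reward for idling never makes idling cease to be optimal. In the basic single-hop model indexability holds, and the index policy has performance guarantees \cite{kadota,kriouile}.

In an integrated sensing and communication (ISAC) system, a sample must be acquired before it can be forwarded, and both steps draw on the same resource. Each source then has two ages, one at the base station and one at the monitor. Soleymani, Assaad and Baras \cite{soleymani} proved a threshold structure for one source with two modes. Related two-stage models describe relays \cite{gu,song} and separately constrained sampling and transmission \cite{banerjee}.

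Our starting point is the work of Zanni, Assaad and Soleymani \cite{zanni}, who added a joint mode and posed the problem with many sources. They proved indexability for discount factors $\gamma\le 1/(1+\lambda_1)$, where $\lambda_1$ is the success probability of communication. For a good link this is an effective horizon of about two slots. For larger $\gamma$ they proposed an interpolated index and evaluated it by simulation. Three questions remain. Does the index exist at realistic discount factors? Can a tractable policy be proved to be nearly optimal? How much does the joint mode contribute in a large system?

General restless bandit theory does not settle these questions. Asymptotically optimal policies that need no indexability are known \cite{verloop,frazier,ftva,hong26}, including for fully heterogeneous arms \cite{zhang}. Those results concern finite state spaces and a budget $M$ proportional to $N$, and their error bounds depend on quantities such as mixing times or the discount factor. Here the ages are unbounded, and a base station may have far fewer channels than sources.

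\subsection{Contributions and Organization}

We address the three questions under the ordering of reliabilities and costs assumed in \cite{zanni}.
\begin{itemize}
\item If the joint mode is strictly less reliable than communication, a source is not indexable above an explicit discount factor $\gamma^*$, outside a discrete set of possible exceptions. In particular, it is not indexable at any discount factor close enough to one. With equal sensing and communication costs and a joint mode no better than time sharing, it is indexable up to $\gamma^*$ (Theorem~\ref{th:index}).
\item For the average cost, we give a formula for the optimum that is accurate to within $2L_{\max}$ for all $N$ and $M$, where $L_{\max}$ is the largest mean time needed to sense and deliver a sample. The matching policy does not use the joint mode. That mode therefore improves the optimal average cost by a factor of at most $1+2L_{\max}M/N$ (Theorem~\ref{th:law}).
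\item For $M\ge6$, we convert a solution of the relaxed problem into a feasible policy at the price of a factor $1+O(\sqrt{\log M/M})$. The factor does not depend on $N$, on the discount factor, or on the source parameters (Theorem~\ref{th:replay}). For the average cost and bounded $L_{\max}$, the two policies together are asymptotically optimal uniformly in $M$ (Corollary~\ref{cor:uniform}).
\end{itemize}

Several tools come from earlier work. Indexability is tested by comparing discounted activity times in \cite{nino,zhou}. Square-root service frequencies are classical in broadcast scheduling \cite{ammar,barnoy} and appear in single-hop AoI bounds and cyclic schedules \cite{kadota,akar}. Randomly shifted arithmetic progressions are interleaved in \cite{recharging}, and a real system is steered by virtual single-arm trajectories in \cite{ftva}.

Section~\ref{sec:model} states the model. Section~\ref{sec:single} treats indexability, and Section~\ref{sec:multi} treats scheduling. Section~\ref{sec:numerical} evaluates the results for the parameters used in \cite{zanni}, and Section~\ref{sec:conclusions} concludes. Three auxiliary proofs are in the appendices.

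\section{Problem Formulation}\label{sec:model}

\subsection{System Model}

The state of a source is $s=(m,b)$ with integers $m\ge b\ge1$. Here $m$ is the AoI at the monitor and $b$ is the AoI at the base station. We write
\[
d=m-b,\qquad s^+=(m+1,b+1),\qquad y_+=\max\{y,0\}.
\]
In each slot the source receives one of the actions $0$ ($\mathsf{sense}$), $1$ ($\mathsf{comm}$), $2$ ($\mathsf{joint}$) or $3$ ($\mathsf{idle}$). An action $u\in\{0,1,2\}$ is called active. It costs $c_u$ and succeeds with probability $\lambda_u$, independently of everything else. After a success the next state is
\begin{equation}\label{eq:dynamics}
(m+1,1)\ \text{ if }u=0,\qquad (b+1,b+1)\ \text{ if }u=1,\qquad (b+1,1)\ \text{ if }u=2 .
\end{equation}
Thus the joint mode delivers the stored sample while acquiring a new one. After a failure or an idle slot the next state is $s^+$. The stage cost is $g(s,u)=m+c_u$, with $c_3=0$. We keep the standing assumption of \cite{zanni}, and also allow perfectly reliable modes.

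\begin{assumption}
Every source satisfies $0<\lambda_2\le\lambda_0\le\lambda_1\le1$ and $0\le c_0\le c_1\le c_2$.
\end{assumption}

\subsection{Performance Criterion and Optimization Problem}

There are $N$ sources, each with its own parameters $\lambda^i_u,c^i_u$, and all start at $(1,1)$. A policy may be randomized and may depend on the history. It is feasible if at most $M<N$ sources are active in every slot. Its discounted and average costs per source are
\[
J_\gamma(\pi)=\frac{1-\gamma}{N}\,\E\sum_{t=0}^\infty\gamma^t\sum_{i=1}^N g(S^i_t,u^i_t)\quad(0<\gamma<1),\qquad
J_1(\pi)=\limsup_{n\to\infty}\frac1{Nn}\,\E\sum_{t=0}^{n-1}\sum_{i=1}^N g(S^i_t,u^i_t).
\]
We denote the infimum over feasible policies by $J^*_\gamma$.

For $\gamma<1$ and $W\in\mathbb R$, the single-source problem with subsidy $W$ has no activation constraint and charges an extra $W$ for each active slot. Up to an additive constant, this is the same as paying $W$ for each idle slot. Let $\mathcal P(W)$ be the set of states in which idling is optimal. The source is \emph{indexable} if $\mathcal P(W)\subseteq\mathcal P(W')$ whenever $W<W'$.

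\section{Single Process-Monitor Scenario}\label{sec:single}

In this section we fix one source and a discount factor $\gamma<1$. Define
\begin{equation}\label{eq:gammastar}
\gamma^*=\frac{2}{2-\lambda_0+\sqrt{\lambda_0^2+4\lambda_1^2}} .
\end{equation}

\begin{theorem}\label{th:index}
\emph{(a)} Suppose that $\lambda_2<\lambda_1$. There is a set $\mathcal E\subset(\gamma^*,1)$, depending only on the success probabilities and finite in $[\gamma',1)$ for each $\gamma'>\gamma^*$, such that the source is not indexable for any $\gamma\in(\gamma^*,1)\setminus\mathcal E$. More precisely, infinitely many states admit subsidies $W<W'$ such that idling is the only optimal action at $W$ and is not optimal at $W'$.

\emph{(b)} Suppose that $c_0=c_1$ and
\begin{equation}\label{eq:timesharing}
\lambda_2/\lambda_0+\lambda_2/\lambda_1\le1 .
\end{equation}
Then the source is indexable for every $\gamma\le\gamma^*$.
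\end{theorem}

Condition \eqref{eq:timesharing} says that time sharing between the two pure modes can match both success rates of the joint mode. Part (b) shows that $\gamma^*$ cannot be lowered in part (a), for any $\lambda_0$ and $\lambda_1$. For $\lambda_0=\lambda_1=1$ we get $\gamma^*=(\sqrt5-1)/2$. As $\lambda_0\to0$ we get $\gamma^*\to1/(1+\lambda_1)$, so the bound in \cite[Theorem~3]{zanni} is the best one that depends on $\lambda_1$ alone.

The mechanism behind part (a) is as follows. Suppose that the base station holds a moderately old sample. If a fresh update is due soon, forwarding the old sample is not worth its price, and the source idles. A larger subsidy postpones the fresh update, which needs two successful operations. The old sample needs only one, and it would now be useful for longer. Forwarding it can therefore become optimal.

\subsection{Savings Relative to Idling}

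Put
\[
\beta=1-\gamma,\qquad x_u=\frac{\beta}{\gamma\lambda_u},\qquad \phi_u=\frac1{1+x_u},\qquad \delta_u=x_u(c_u+W).
\]
Then $\phi_u=\E\gamma^\tau$ for a geometric time $\tau\ge1$ with parameter $\lambda_u$.

Let $U(s)\ge0$ be $\beta$ times the difference between the cost of idling forever and the optimal cost from $s$. Equivalently, $U$ is the optimal value of the following reward problem. A delivery in slot $t$ that lowers the monitor age by $y$ earns $\gamma^{t+1}y$. An attempt of mode $u$ in slot $t$ costs $\gamma^t\beta(c_u+W)=\lambda_u\gamma^{t+1}\delta_u$. In expectation, we may instead charge $\gamma^{t+1}\delta_u$ for each success.

Write $f(y)=U(y+1,1)$ and $h(y)=U(y+1,y+1)$. The net payoffs of a success in state $s$ are
\[
P_0(s)=f(m)-\delta_0,\qquad P_1(s)=d+h(b)-\delta_1,\qquad P_2(s)=d+f(b)-\delta_2,
\]
and the Bellman equation reads
\begin{equation}\label{eq:bellman}
U(s)=\gamma U(s^+)+\gamma\max\{0,A_0(s),A_1(s),A_2(s)\},\qquad A_u(s)=\lambda_u\bigl(P_u(s)-U(s^+)\bigr).
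\end{equation}
Ages grow by at most one per slot, so $U$ is the unique solution of at most linear growth. Idling is optimal exactly when all $A_u(s)\le0$.

\begin{lemma}\label{lem:basic}
The function $U$ is nondecreasing in $m$ and nonincreasing in $b$, and a unit step in either coordinate changes it by at most $\phi_1$. The function $h$ is convex, with increments in $[0,\phi_0\phi_1]$. The same holds if the joint mode is removed.
\end{lemma}

\begin{proof}
Describe a policy as a function of past actions and outcomes, so that it can be run from any initial state. Let $\tau_1$ be the number of slots up to and including the first delivery. Define $\tau_2\ge\tau_1$ in the same way for the first delivery of a newly sensed sample, and put $\gamma^\infty=0$. The reward of the policy is
\[
d\,\E\gamma^{\tau_1}+b\,\E\gamma^{\tau_2}+\text{a term independent of }(m,b).
\]
In any slot, a delivery occurs with probability at most $\lambda_1$ and an acquisition with probability at most $\lambda_0$. Hence $\E\gamma^{\tau_2}\le\E\gamma^{\tau_1}\le\phi_1$ and $\E\gamma^{\tau_2}\le\phi_0\phi_1$. Since $U$ is the supremum of these affine functions, the claims follow.
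\end{proof}

For $u\in\{0,2\}$ let $\chi_u=(1-\phi_u\phi_1)/x_1$, so that $\chi_2\ge\chi_0$. The quantity $\chi_0=\phi_1(1+\phi_0\lambda_1/\lambda_0)$ is strictly increasing in $\gamma$. It equals one exactly when $\beta(\beta+\gamma\lambda_0)=\gamma^2\lambda_1^2$, which gives \eqref{eq:gammastar}. Therefore
\begin{equation}\label{eq:chi}
\gamma>\gamma^*\iff\chi_0>1 .
\end{equation}

\subsection{Proof of Theorem \ref{th:index}(a)}

We let the subsidy and the state grow together. The Bellman equation then reduces to a scalar recursion, in which the reversal can be located explicitly.

\subsubsection{The Limit of Large Subsidies}

\begin{lemma}\label{lem:large}
Let $W\ge0$ and $\theta=\delta_1+\delta_0/\phi_1$. There is a function $\varepsilon(W)$, tending to zero as $W\to\infty$, such that for all $y\ge0$,
\[
0\le f(y)-\phi_1(y-\delta_1)_+\le\varepsilon(W),\qquad
0\le h(y)\le\varepsilon(W)+\sup_{t\ge0}\gamma^t(y+t-\theta)_+ .
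\]
\end{lemma}

\emph{Proof.} See Appendix~\ref{app:large}.

Fix $j\in\{0,2\}$. For $z\in\mathbb R\cup\{-\infty\}$, let $\psi_z:\mathbb R\to[0,\infty)$ be the unique solution of at most linear growth of
\begin{equation}\label{eq:psi}
\psi_z(p-\phi_1)=\gamma\psi_z(p)+\gamma\max\bigl\{0,\ \lambda_1(z-\psi_z(p)),\ \lambda_j(p-\psi_z(p))\bigr\}.
\end{equation}
This is the continuation value when a successful communication pays a constant $z$, and a success of mode $j$ pays an amount that starts at $p$ and grows by $\phi_1$ per slot. Put $\psi=\psi_{-\infty}$ and $p^*=\phi_j\phi_1/\beta$.

\begin{lemma}\label{lem:psi}
The function $\psi$ is continuous, $\psi(p)>p$ for $p<p^*$, and $\psi(p^*-k\phi_1)=\gamma^kp^*$ for all integers $k\ge0$. Moreover,
\[
\psi(p)\le\psi_z(p)\le\psi(p)+\gamma\bigl(z-\psi(p)\bigr)_+ .
\]
\end{lemma}

\emph{Proof.} See Appendix~\ref{app:psi}.

\subsubsection{States in Which Idling Is Reversed}

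Define
\[
r_0=\frac{\lambda_1/\lambda_0}{\phi_1},\qquad r_2=1+\frac{\lambda_1/\lambda_2-1}{\phi_1},\qquad r=\min\{r_0,r_2\},\qquad
\Omega=\sum_{k\ge0}(\chi_0\gamma^k-1)_+ .
\]
If $\lambda_2<\lambda_1$, then $r>1$.

\begin{lemma}\label{lem:reversal}
Suppose that $\lambda_2<\lambda_1$, $\gamma>\gamma^*$ and $r_0\ne r_2$. Suppose also that $r$ is irrational, or is rational with reduced denominator greater than $1/\Omega$. Then the conclusion of Theorem~\ref{th:index}(a) holds at $\gamma$.
\end{lemma}

\begin{proof}
Let $j\in\{0,2\}$ satisfy $r_j=r$. For a state $s$ and a subsidy $W$, put
\[
z=d-\delta_1,\qquad p_0=\phi_1(m-\delta_1)-\delta_0,\qquad p_2=d+\phi_1(b-\delta_1)-\delta_2 .
\]
For a fixed state, $z$ is a strictly decreasing affine function of $W$. Eliminating $W$ gives
\begin{equation}\label{eq:pu}
p_u=\mu_uz+\phi_1(b-r_ud)+C_u,\qquad \mu_u=\phi_1+x_u/x_1,\qquad u\in\{0,2\},
\end{equation}
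where $C_u$ depends on neither the state nor $W$. Note that $\phi_u\mu_u=\chi_u$.

\emph{Choice of the states.} Let $\Xi(p)=p-\mu_j\psi(p)$. Let $k_0\ge1$ be the number of positive terms in $\Omega$, and put $p''=p^*-k_0\phi_1$. By Lemma~\ref{lem:psi},
\[
\Xi(p'')-\Xi(p^*)=-k_0\phi_1+\mu_jp^*(1-\gamma^{k_0})=\phi_1\sum_{k<k_0}(\chi_j\gamma^k-1)\ge\phi_1\Omega .
\]
Consider the limit points of $b-rd$ over positive integers $b,d$ with $d\to\infty$. They fill $\mathbb R$ if $r$ is irrational, and they form $Q^{-1}\mathbb Z$ if $r$ has reduced denominator $Q$. By hypothesis, they meet every open interval of length $\Omega$. Hence there are states $s_n=(b_n+d_n,b_n)$ with $d_n\to\infty$ and
\[
\phi_1(b_n-rd_n)+C_j\to\xi,\qquad \Xi(p^*)<\xi<\Xi(p'').
\]

\emph{Passage to the limit.} Fix $p\in\mathbb R$ and put $z=(p-\xi)/\mu_j$. Choose the subsidy $W_n$ so that $d_n-\delta_1=z$. Then $W_n\to\infty$, and
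\[
\delta_1\sim d_n,\qquad b_n\sim rd_n,\qquad \theta\sim(1+r_0)d_n .
\]
Since $1<r\le r_0$, both $b_n-\delta_1$ and $\theta-b_n$ tend to $+\infty$. Let $s_{n,t}=s_n+(t,t)$. By Lemma~\ref{lem:large} and \eqref{eq:pu}, for every fixed $t\ge0$,
\begin{equation}\label{eq:limits}
P_1(s_{n,t})\to z,\qquad P_j(s_{n,t})\to p+t\phi_1,\qquad P_{2-j}(s_{n,t})\to-\infty .
\end{equation}
The last limit uses $r_{2-j}>r$.

As $U\ge0$, equation \eqref{eq:bellman} can be written as
\[
U(s)=\gamma\max\Bigl\{U(s^+),\ \max_u\bigl[\lambda_uP_u(s)_++(1-\lambda_u)U(s^+)\bigr]\Bigr\}.
\]
The right side is $\gamma$-Lipschitz in the maximum norm as a function of $U(s^+)$ and the three numbers $P_u(s)_+$. Equation \eqref{eq:psi} is the same recursion with the limiting payoffs \eqref{eq:limits}. Iterating along the states $s_{n,t}$ gives
\[
|U(s_n^+)-\psi_z(p)|\le\sup_{t\ge1}\gamma^te_{n,t},
\]
where $e_{n,t}$ is the largest distance between $P_u(s_{n,t})_+$ and its limit. We have $e_{n,t}\to0$ for each $t$. By Lemma~\ref{lem:basic}, each payoff changes by at most one per step in $t$, so $e_{n,t}=O(1+t)$ uniformly in $n$. Therefore $U(s_n^+)\to\psi_z(p)$.

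\emph{The two subsidies.} With $z=(p-\xi)/\mu_j$ we have
\[
z-\psi(p)=\bigl(\Xi(p)-\xi\bigr)/\mu_j .
\]
By continuity, there is $p'\in(p'',p^*)$ with $\Xi(p')<\xi$. For $p=p'$, Lemma~\ref{lem:psi} gives $\psi_z(p)\ge\psi(p)>\max\{z,p\}$. Thus all $A_u(s_n)<0$ for large $n$, and idling is the only optimal action.

For $p=p''$ we have $z>\psi(p)$, and Lemma~\ref{lem:psi} gives $\psi_z(p)<z$. Thus $A_1(s_n)>0$ for large $n$, and idling is not optimal. Since $p''<p'$, this second choice has the smaller $z$ and hence the larger subsidy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:index}(a)]
Let $\mathcal E$ be the set of $\gamma\in(\gamma^*,1)$ at which Lemma~\ref{lem:reversal} does not apply. The equation $r_0=r_2$ determines $\phi_1$, so it holds for at most one $\gamma$. Fix $\gamma'>\gamma^*$. On $[\gamma',1)$ we have $\Omega(\gamma)\ge\Omega(\gamma')>0$ by \eqref{eq:chi} and monotonicity. Moreover, $r$ is bounded and strictly decreasing there. Hence $r$ is rational with denominator at most $1/\Omega(\gamma')$ at only finitely many points of this interval.
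\end{proof}

\begin{remark}
The reversal is strict and occurs at a fixed state and two fixed subsidies. The values of the truncated model of \cite{zanni} converge pointwise as the truncation level grows. Hence, under the hypotheses of part (a), every sufficiently large truncation is also non-indexable.
\end{remark}

\subsection{Proof of Theorem \ref{th:index}(b)}

We describe the idle set by two inequalities, and then show that both survive an increase of the subsidy. Put
\[
D(m)=f(m)-h(m),\qquad \zeta(s)=d-\delta_1+h(b)-h(m).
\]

\begin{lemma}\label{lem:twomode}
Suppose that $c_0=c_1$, $W\ge-c_0$ and \eqref{eq:timesharing} holds. Then $A_2\le\max\{0,A_0,A_1\}$ in every state, and $D$ is nondecreasing. Idling is optimal at $s=(m,b)$ if and only if $D(m)\le\delta_0$ and $\zeta(s)\le0$.
\end{lemma}

\emph{Proof.} See Appendix~\ref{app:twomode}.

\begin{proof}[Proof of Theorem~\ref{th:index}(b)]
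If $W<-c_0$, then $\delta_0<0$, and Lemma~\ref{lem:basic} gives $A_0>0$ everywhere. So $\mathcal P(W)$ is empty, and we may assume $W\ge-c_0$.

Put $\eta=1-\phi_0\phi_1$. By \eqref{eq:chi}, $1-\phi_1^2\le\eta\le x_1=(1-\phi_1)/\phi_1$. This forces $\phi_1\le1-\phi_1^2$, and therefore
\begin{equation}\label{eq:chain}
\phi_0\le\phi_1\le\eta\le x_1\le x_0 .
\end{equation}
Use an optimal policy that never selects the joint mode and idles whenever idling is optimal. Let $n(s)\in[0,1]$ be $\beta$ times its expected discounted number of active slots from $s$. As a function of $W$, each $U(s)$ is a maximum of affine functions with slopes in $[-1,0]$. It is thus Lipschitz, and for almost every $W$ we have $\partial U(s)/\partial W=-n(s)$ for all $s$.

\emph{The inequality $D(m)\le\delta_0$ persists.} Consider a subsidy at which $D(m)>\delta_0$. By Lemma~\ref{lem:twomode}, the policy is active whenever the monitor age is at least $m$. From $(m+1,1)$ it is therefore active until the first delivery, so $n(m+1,1)\ge1-\phi_1$. Almost everywhere on the set where $D(m)>\delta_0$,
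\[
\frac{\partial}{\partial W}\bigl(D(m)-\delta_0\bigr)=n(m+1,m+1)-n(m+1,1)-x_0\le\phi_1-x_0\le0 .
\]
Hence $D(m)-\delta_0$ cannot become positive after being nonpositive.

\emph{The inequality $\zeta\le0$ persists.} Let $s=(m,b)\in\mathcal P(W_1)$. At $W_1$, the inequality $\zeta(s)\le0$ and Lemma~\ref{lem:basic} give $\eta d\le\delta_1$. Since $\delta_1$ increases with $W$ and $c_0=c_1$, \eqref{eq:chain} yields
\begin{equation}\label{eq:dsmall}
\phi_1d\le\eta d\le\delta_1\le\delta_0\qquad\text{for all }W\ge W_1 .
\end{equation}
Now fix $W\ge W_1$. By the previous step, $D(y)\le\delta_0$ for all $y\le m$, so the diagonal states up to $(m,m)$ are idle. Thus $h(b)=\gamma^dh(m)$, and
\begin{equation}\label{eq:zeta}
\zeta(s)=d-\delta_1-(1-\gamma^d)h(m).
\end{equation}

It remains to bound $n(m+1,m+1)$. By Lemma~\ref{lem:basic} and \eqref{eq:dsmall}, $A_0\le0$ whenever the base station age is at most $d$. Starting from any state $(y,1)$, the policy therefore does not sense during the first $d$ slots. It never communicates on the diagonal, where $A_1\le0$. So its only activity in these slots consists of communication attempts up to the first success, which contribute at most $\beta/(1-\gamma(1-\lambda_1))=1-\phi_1$. All later slots contribute at most $\gamma^d$. Hence
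\[
n(y,1)\le\bar n:=1-\phi_1+\gamma^d .
\]
On the diagonal the policy idles or senses. The number $\nu=\sup_yn(y,y)$ therefore satisfies
\[
\nu\le\max\bigl\{\gamma\nu,\ \beta+\gamma\lambda_0\bar n+\gamma(1-\lambda_0)\nu\bigr\}.
\]
It follows that $\nu\le1-\phi_0+\phi_0\bar n=\eta+\phi_0\gamma^d\le\eta(1+\gamma^d)$. By \eqref{eq:zeta}, for almost every $W\ge W_1$,
\[
\frac{\partial\zeta(s)}{\partial W}=-x_1+(1-\gamma^d)\,n(m+1,m+1)\le-x_1+\eta(1-\gamma^{2d})\le0 .
\]
Both conditions of Lemma~\ref{lem:twomode} thus hold for all $W\ge W_1$, and $s\in\mathcal P(W)$.
\end{proof}

\section{Multiple Process-Monitor Pairs Scenario}\label{sec:multi}

Theorem~\ref{th:index} shows that a general scheduling rule for this model cannot rely on indexability. We give two policies that do not. The first is accurate when there are many sources per channel, and the second when there are many channels. Both need only the standing assumption.

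\subsection{The Optimal Average Cost}

A \emph{job} of source $i$ consists of sensing until success and then communicating until success. Its mean duration and mean operating cost are
\[
L_i=\frac1{\lambda^i_0}+\frac1{\lambda^i_1},\qquad K_i=\frac{c^i_0}{\lambda^i_0}+\frac{c^i_1}{\lambda^i_1}.
\]
Let $L_{\max}=\max_iL_i$, and define
\begin{equation}\label{eq:Lambda}
\Lambda=\max_{W\ge0}\ \frac1N\Bigl(\sum_{i=1}^N\sqrt{2(K_i+WL_i)}-WM\Bigr).
\end{equation}
With zero costs, $\Lambda=(\sum_i\sqrt{L_i})^2/(2MN)$. In general $\Lambda$ is at least this large, so $\Lambda\ge N/M$.

Let $W^*$ be the maximizer in \eqref{eq:Lambda}, and put $T_i=\sqrt{2(K_i+W^*L_i)}$. The optimality condition gives $T_i>0$ and $\sum_iL_i/T_i\le M$, with equality if $W^*>0$. Consequently,
\begin{equation}\label{eq:primal}
\Lambda=\frac1N\sum_{i=1}^N\Bigl(\frac{T_i}2+\frac{K_i}{T_i}\Bigr).
\end{equation}
We call $L_i/T_i$ the load of source $i$. Algorithm~\ref{alg:sf} serves this source about once every $T_i$ slots.

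\begin{algorithm}[ht]
\caption{Sense-then-forward policy $\pi_{\rm SF}$}\label{alg:sf}
\begin{algorithmic}[1]
\State Scan the sources in nondecreasing order of $T_i$, and close a group as soon as its total load is at least one.
\State If the last group has load $\rho<1$, add a dummy source whose job is one idle slot, with $L=1$ and $T=1/(1-\rho)$.
\State Draw independent uniform phases $\omega_i\in[0,1)$, and give source $i$ the marks $(\omega_i+k)T_i$, $k=0,1,\dots$
\State Assign one channel to each group. On it, run one job per mark, back to back, in increasing order of the marks.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:law}
For all $N$, $M$ and source parameters, $\pi_{\rm SF}$ is feasible and
\[
\Lambda+\tfrac12\le J_1^*\le J_1(\pi_{\rm SF})\le\Lambda+2L_{\max}.
\]
In particular, removing the joint mode raises the optimal average cost by at most $2L_{\max}$, and by a factor of at most $1+2L_{\max}M/N$.
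\end{theorem}

The parameters of the joint mode do not appear in $\Lambda$. This remains so when all three modes are equally reliable and equally costly, although the joint mode then doubles the rate at which distinct samples can be delivered.

\subsection{Proof of Theorem \ref{th:law}}

\subsubsection{Lower Bound}

Fix a source and omit its index. Put $a_u=(c_u+W^*)/\lambda_u$. Then $a_0+a_1=T^2/2$ and $a_2\ge\max\{a_0,a_1\}$. Define
\[
H(y)=\int_0^y(T-v)_+\,dv,\qquad \Phi(m,b)=\min\{H(m-1),\ a_1+H(b-1)\}.
\]
Both functions take values in $[0,a_0+a_1]$. Since $H$ is concave and $b\le m$,
\begin{equation}\label{eq:drift}
\Phi(s^+)-\Phi(s)\ge H(m)-H(m-1)\ge T-m+\tfrac12 .
\end{equation}
Relative to $\Phi(s^+)=\min\{H(m),a_1+H(b)\}$, a success of mode $u$ lowers $\Phi$ by at most $a_u$:
\begin{itemize}
\item Sensing gives the value $\min\{H(m),a_1\}$, so the decrease is at most $(H(m)-a_1)_+\le a_0$.
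\item Communication gives the value $H(b)$, so the decrease is at most $a_1$.
\item The joint mode gives the value $\min\{H(b),a_1\}$. The decrease is at most $a_1$ if this minimum is $H(b)$, and at most $H(m)-a_1\le a_0$ otherwise.
\end{itemize}
Since $\lambda_ua_u=c_u+W^*$, these bounds and \eqref{eq:drift} show that, for every state and action,
\[
g(s,u)+W^*\mathbf 1\{u\ne3\}+\E[\Phi(S')\mid s,u]-\Phi(s)\ge T+\tfrac12 .
\]
Sum over the sources and average over time. The bounded terms $\Phi$ telescope, and the expected number of active sources is at most $M$. Hence $J_1(\pi)\ge\Lambda+\frac12$ for every feasible $\pi$.

\subsubsection{Upper Bound}

The real sources have total load at most $M$, and every group except possibly the last has load at least one before padding. So there are at most $M$ groups, and the policy is feasible.

Fix a real source $i$, and let $\rho\ge1$ be the load of its group, including any dummy source. Either $\rho=1$, or $\rho<1+L_l/T_l$, where $l$ is the source that closed the group. Since $T_i\le T_l$,
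\begin{equation}\label{eq:period}
T_i\le\rho T_i\le T_i+L_{\max}.
\end{equation}

Consider a cycle between two consecutive deliveries of source $i$, and let $X$ be its length. The cycle contains one job of $i$. For each other source $l$ of the group, it contains $\nu_l$ jobs, where $\nu_l$ is the number of marks of $l$ between two consecutive marks of $i$. Given $\omega_i$, the $\nu_l$ are independent, and $\nu_l$ is $T_i/T_l$ rounded up or down, with mean $T_i/T_l$. Their joint law thus does not depend on $\omega_i$, and $\operatorname{Var}\nu_l\le T_i/T_l$.

The duration $B_l$ of a real job satisfies
\[
\E B_l^2=L_l^2+(\lambda^l_0)^{-2}+(\lambda^l_1)^{-2}-L_l\le(2L_{\max}-1)L_l ,
\]
and the last bound also holds for a dummy job. Durations are independent of each other and of the marks. Setting $\nu_i=1$ and summing over the group,
\begin{equation}\label{eq:moments}
\E X=\rho T_i,\qquad
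\operatorname{Var}X=\sum_l\bigl(\E\nu_l\operatorname{Var}B_l+L_l^2\operatorname{Var}\nu_l\bigr)
\le\sum_l\frac{T_i}{T_l}\,\E B_l^2\le(2L_{\max}-1)\,\E X .
\end{equation}

Let $Z$ be the number of communication attempts in the job of $i$ that precedes the cycle. It is independent of $X$ and has mean $1/\lambda^i_1\le L_{\max}/2$. The monitor ages in the cycle are $Z+1,\dots,Z+X$. By \eqref{eq:period} and \eqref{eq:moments}, the expected cycle cost divided by $\E X$ is
\begin{equation}\label{eq:cycle}
\frac1{\lambda^i_1}+\frac{\E X+1}2+\frac{\operatorname{Var}X}{2\,\E X}+\frac{K_i}{\E X}\le\frac{T_i}2+\frac{K_i}{T_i}+2L_{\max}.
\end{equation}

This ratio bounds the average cost of source $i$, although the cycles are dependent. Indeed, $k$ consecutive cycles contain at least $kT_i/T_l-1$ jobs of each $l$. For fixed $\epsilon>0$, a Chernoff bound shows that the first $\lceil(1+\epsilon)n/\E X\rceil$ cycles last at least $n$ slots, except with probability exponentially small in $n$. The cost of the first $n$ slots is always $O(n^2)$, and the cost before the first delivery has finite mean. Letting $n\to\infty$ and then $\epsilon\to0$ proves the claim. Averaging \eqref{eq:cycle} over $i$ and using \eqref{eq:primal} completes the proof. \qed

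\subsection{Scheduling with Many Channels}

We now allow any $\gamma\in(0,1]$. A \emph{relaxed solution} is a family of independent single-source processes, each controlled by a randomized Markov policy, such that
\begin{equation}\label{eq:relaxed}
\sum_{i=1}^N\Pr(u^i_t\ne3)\le M\qquad\text{for all }t .
\end{equation}
For $\gamma<1$ the processes start at $(1,1)$. For $\gamma=1$ they are required to be stationary, which gives Whittle's relaxation. Let $J^{\rm rel}_\gamma\ge1$ be the infimum of their cost.

\begin{lemma}\label{lem:relaxed}
For every $\gamma\in(0,1]$, $J^{\rm rel}_\gamma\le J^*_\gamma$.
\end{lemma}

\begin{proof}
Take a feasible policy of finite cost, and let $y_{i,t}$ be the law of $(S^i_t,u^i_t)$. These laws satisfy \eqref{eq:relaxed} and the single-source transition equations. For $\gamma<1$, the Markov policies $y_{i,t}(u\mid s)$ reproduce them. For $\gamma=1$, the time averages of $y_{i,t}$ have bounded mean monitor age and are therefore tight. Along a common subsequence they converge in total variation to stationary laws satisfying \eqref{eq:relaxed}. By Fatou's lemma, the cost does not increase in the limit.
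\end{proof}

Algorithm~\ref{alg:replay} executes a relaxed solution on slightly slowed clocks. It postpones operations but never drops them, so the real system performs the same sequence of operations as the relaxed one.

\begin{algorithm}[ht]
\caption{Replay policy $\pi_{\rm R}$}\label{alg:replay}
\begin{algorithmic}[1]
\State Set $q=1-\sqrt{\ln M/M}$. Give each source a virtual state, initialized as in the relaxed solution.
\For{rounds $k=0,1,2,\dots$}
\State Wake each source independently with probability $q$.
\State Each awake source draws the next action of its relaxed policy at its virtual state.
\State If $R_k$ of these actions are active, execute them in $\ell_k=\max\{1,\lceil R_k/M\rceil\}$ slots, at most $M$ per slot.
\State Advance the virtual process of each awake source by one step, using the real outcome. Leave the others unchanged.
\EndFor
\end{algorithmic}
\end{algorithm}

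\begin{theorem}\label{th:replay}
Let $M\ge6$ and $\gamma\in(0,1]$. Take a relaxed solution of cost at most $(1+\frac1{2M})J^{\rm rel}_\gamma$. For all $N$ and all source parameters, its replay policy is feasible and satisfies
\[
J^{\rm rel}_\gamma\le J^*_\gamma\le J_\gamma(\pi_{\rm R})\le\frac{1+9/\sqrt M}{\bigl(1-\sqrt{\ln M/M}\bigr)^2}\ J^{\rm rel}_\gamma .
\]
For $\gamma<1$, such a relaxed solution is obtained from a linear program of size polynomial in $N$ and $1/(1-\gamma)$.
\end{theorem}

\begin{proof}
Feasibility is immediate. Indexed by their own steps, the virtual processes have the law of the relaxed solution. They are independent of each other and of the wake-up decisions.

\emph{Length of a round.} The number of steps that a source has made before round $k$ is binomial with parameters $k$ and $q$. This law is the same for all sources, so \eqref{eq:relaxed} gives $\E R_k\le qM$.

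Fix a source $i$, and let $\mathcal F_i$ be generated by its whole virtual process and its wake-up decisions. The number $R_k'$ of active requests of the other sources is independent of $\mathcal F_i$, and is a sum of independent Bernoulli variables. For integers $l\ge1$, the Chernoff bound gives
\[
\Pr(R'_k\ge lM)\le e^{-M(l\ln(l/q)-l+q)}\le M^{-1/2}e^{-M(l-1)/3}.
\]
Here we used $l\ln l-l+1\ge(l-1)/3$ and $-l\ln q-(1-q)\ge(1-q)^2/2$. Since $\ell_k\le1+\lfloor R_k'/M\rfloor$ and $M\ge6$,
\[
\E[\ell_k^2\mid\mathcal F_i]\le1+M^{-1/2}\sum_{l\ge1}(2l+1)e^{-2(l-1)}\le1+4/\sqrt M .
\]
By the Cauchy--Schwarz inequality, the same bound holds for $\E[\ell_k\ell_{k'}\mid\mathcal F_i]$, for all $k$ and $k'$.

\emph{Real age.} Let $\kappa(t)$ be the round in which source $i$ makes its virtual step $t\ge0$, and put $\kappa(-1)=-1$. The gaps $\Gamma_t=\kappa(t)-\kappa(t-1)$ are independent and geometric with parameter $q$. Extend $\kappa$ to all negative integers with further independent gaps, and include them in $\mathcal F_i$. Regard a round $k<0$ as the single slot $k$.

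Say that round $k$ belongs to step $t\ge0$ if $\kappa(t-1)<k\le\kappa(t)$. Let $m_t$ be the virtual monitor age at step $t$. At the start of such a round, the real monitor holds a sample taken no earlier than round $\kappa(t-m_t)$. For $t-m_t\ge0$, this is because the two systems undergo the same successful operations. For $t-m_t<0$, it is because the real initial sample dates from slot $-1$.

Put $v=k-\kappa(t-m_t)\ge1$. The sum of the real ages over round $k$ is at most
\[
\ell_k\Bigl(\sum_{k'=k-v}^{k}\ell_{k'}-1\Bigr).
\]
Given $\mathcal F_i$, its expectation is at most $(1+4/\sqrt M)(v+1)-1\le(1+8/\sqrt M)\,v$. Over the rounds that belong to step $t$, the numbers $v$ add up to
\[
\Gamma_t\sum_{t'=t-m_t+1}^{t-1}\Gamma_{t'}+\frac{\Gamma_t(\Gamma_t+1)}2 .
\]
Given the virtual process, this has expectation $(m_t-1)/q^2+1/q^2=m_t/q^2$. The operating cost in these rounds equals that of the virtual step. Their total expected cost is therefore at most $(1+8/\sqrt M)q^{-2}$ times the expected cost of virtual step $t$.

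\emph{Total cost.} Every slot that belongs to step $t$ has index at least $t$. Its discount weight is thus at most $\gamma^t$, and the first $n$ slots belong to steps $t<n$. For both criteria, $J_\gamma(\pi_{\rm R})$ is then at most $(1+8/\sqrt M)q^{-2}$ times the cost of the relaxed solution. The stated bound follows from $(1+8/\sqrt M)(1+\frac1{2M})\le1+9/\sqrt M$ and Lemma~\ref{lem:relaxed}.

\emph{Computation.} For $\gamma<1$, minimize the discounted cost of the first $n_0$ steps over the laws $y_{i,t}$, subject to \eqref{eq:relaxed} and the transition equations, and idle afterwards. Since $m_t\le t+1$, this is a linear program with $O(Nn_0^3)$ variables and constraints, and its value is at most $J^{\rm rel}_\gamma$. The remaining steps cost at most $\gamma^{n_0}(n_0+1/\beta)$. This is below $1/(2M)$ for some $n_0=O(\beta^{-1}\ln(M/\beta))$.
\end{proof}

The ranges of Theorems~\ref{th:law} and \ref{th:replay} overlap, so together they cover every number of channels.

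\begin{corollary}\label{cor:uniform}
Suppose that $\epsilon_N=(L_{\max}\ln N/N)^{1/3}\le1$. For every $M$, one of the policies $\pi\in\{\pi_{\rm SF},\pi_{\rm R}\}$ satisfies
\[
J_1(\pi)\le(1+13\epsilon_N)\,J_1^* .
\]
\end{corollary}

\begin{proof}
If $M\le6\ln N/\epsilon_N^2$, Theorem~\ref{th:law} gives the factor $1+2L_{\max}M/N\le1+12\epsilon_N$. Otherwise $M\ge6$, and $M^{-1/2}\le\sqrt{\ln M/M}\le\epsilon_N/\sqrt6$. Theorem~\ref{th:replay} then gives the factor $(1+9\epsilon_N/\sqrt6)(1-\epsilon_N/\sqrt6)^{-2}$. This expression is convex in $\epsilon_N\in[0,1]$, equals $1$ at zero, and is below $14$ at one.
\end{proof}

\section{Numerical Results}\label{sec:numerical}

We evaluate the formulas above for the two source classes of \cite[Section~V]{zanni}. No simulation is involved.

\begin{table}[ht]
\centering
\caption{The source classes of \cite{zanni}. The last two columns are for $\gamma=0.9$.}
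\label{tab:classes}
\begin{tabular}{cccccc}
\toprule
$(\lambda_0,\lambda_1,\lambda_2)$ & $c_0=c_1=c_2$ & $1/(1+\lambda_1)$ & $\gamma^*$ & $\chi_0$ & $r_0-r_2$\\
\midrule
$(0.95,\,0.98,\,0.90)$ & $7$ & $0.505$ & $0.620$ & $1.73$ & $0.050$\\
$(0.60,\,0.80,\,0.55)$ & $5$ & $0.556$ & $0.643$ & $1.87$ & $1/1188$\\
\bottomrule
\end{tabular}
\end{table}

In \cite{zanni}, these classes are simulated at $\gamma=0.9$, where indexability was left undecided. Table~\ref{tab:classes} shows that $r_0\ne r_2$ and $\Omega\ge1.9\chi_0-2>1$ for both. By Lemma~\ref{lem:reversal}, neither class is indexable at $\gamma=0.9$ on the untruncated state space.

For an equal mixture of the two classes with $N/M=100$, we have $L_{\max}=35/12$ and $\Lambda\approx123.9$. Theorem~\ref{th:law} shows that $\pi_{\rm SF}$ is within $4.4\%$ of the optimal average cost, without using the joint mode. For $N/M=1000$ the guarantee is $0.44\%$.

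\section{Conclusions}\label{sec:conclusions}

We showed that an ISAC source with $\lambda_2<\lambda_1$ loses Whittle indexability above an explicit discount factor, outside a discrete set, and that this threshold cannot be lowered in general. We also showed that near-optimal scheduling does not require an index. With many sources per channel, the optimal average cost is determined to first order by the time and cost of sensing and then forwarding one sample, and the joint mode has no first-order value. With many channels, a slowed replay of the relaxed solution is nearly optimal at every discount factor.

Some cases remain open. Theorem~\ref{th:index} does not decide indexability at the exceptional discount factors, for three equally reliable modes, or between $1/(1+\lambda_1)$ and $\gamma^*$ outside the hypotheses of part (b). For the discounted criterion, our guarantee approaches one only as $M$ grows.

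\appendices

\section{Proof of Lemma \ref{lem:large}}\label{app:large}

Start from $(y+1,1)$. Idling forever earns zero, and communicating until success and then idling earns $\phi_1(y-\delta_1)$. This gives the lower bound on $f$.

For the upper bound, take any policy and use the times $\tau_1,\tau_2$ from the proof of Lemma~\ref{lem:basic}. The first $y$ units of age reduction earn $y\gamma^{\tau_1}$. The further reduction accumulated by time $t$ is zero for $t<\tau_2$ and at most $t$ afterwards. It therefore earns at most
\[
\beta\sum_{t\ge\tau_2}\gamma^tt\le\gamma^{\tau_2}(\tau_2+1/\beta).
\]
Charge costs per success, and note that $\delta_2\ge\max\{\delta_0,\delta_1\}\ge0$. The first delivery is charged at least $\delta_1\gamma^{\tau_1}$. If $\tau_2$ is finite, another success has occurred by time $\tau_2$, and it is charged at least $\min\{\delta_0,\delta_1\}\gamma^{\tau_2}$. The net reward is thus at most $(y-\delta_1)\gamma^{\tau_1}+\varepsilon(W)$, where
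\[
\varepsilon(W)=\sup_{t\ge0}\gamma^t\bigl(t+1/\beta-\min\{\delta_0,\delta_1\}\bigr)_+ .
\]
This tends to zero as $W\to\infty$. Since $\E\gamma^{\tau_1}\le\phi_1$, the bound on $f$ follows.

On the diagonal we have $A_1\le0$ and $P_2\le P_0$. By \eqref{eq:bellman}, $h(y)\le\gamma\max\{h(y+1),f(y+1)-\delta_0\}$. As $h$ grows at most linearly, iteration gives
\[
h(y)\le\sup_{t\ge1}\gamma^t\bigl(f(y+t)-\delta_0\bigr)_+ .
\]
Finally, the bound on $f$ gives $(f(y)-\delta_0)_+\le\varepsilon(W)+\phi_1(y-\theta)_+$. \qed

\section{Proof of Lemma \ref{lem:psi}}\label{app:psi}

Define a candidate by
\[
\psi(p)=p^*+\phi_j(p-p^*)\quad\text{for }p\ge p^*-\phi_1,\qquad
\psi(p)=\gamma\psi(p+\phi_1)\quad\text{for }p<p^*-\phi_1 .
\]
Since $\beta p^*=\phi_j\phi_1$, both formulas give $\gamma p^*$ at $p^*-\phi_1$. The candidate is therefore continuous, positive and increasing, with slopes at most $\phi_j<1$. It fixes $p^*$, so $\psi(p)>p$ for $p<p^*$ and $\psi(p)\le p$ for $p\ge p^*$.

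For $p<p^*$, equation \eqref{eq:psi} with $z=-\infty$ holds by construction. For $p\ge p^*$, the identity $\gamma\lambda_j(1-\phi_j)=\beta\phi_j$ shows that both sides equal $\gamma p^*+\phi_j(p-p^*)$. So the candidate is the solution, and $\psi(p^*-k\phi_1)=\gamma^kp^*$.

An additional action cannot lower the value, so $Y=\psi_z-\psi\ge0$. Compare the two recursions term by term, matching communication with idling. This gives
\[
Y(p-\phi_1)\le\gamma\max\bigl\{Y(p),\ \lambda_1(z-\psi(p))+(1-\lambda_1)Y(p)\bigr\}\le\gamma\max\{Y(p),\ z-\psi(p)\}.
\]
Since $\psi$ is increasing and $Y$ grows at most linearly, iteration yields $Y(p)\le\gamma(z-\psi(p))_+$. \qed

\section{Proof of Lemma \ref{lem:twomode}}\label{app:twomode}

We first remove the joint mode, and let $U$, $f$, $h$ refer to the resulting problem. Write $A=\max\{0,A_0,A_1\}$ and $A_u=\lambda_u(G_u-\delta_u)$, where
\[
G_0(s)=f(m)-U(s^+),\qquad G_1(s)=d+h(b)-U(s^+),\qquad G_2(s)=d+f(b)-U(s^+).
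\]
By Lemma~\ref{lem:basic}, $G_1\ge0$.

\emph{The idle set.} Let $Y(s)=U(m,b)-U(m,m)\in[0,d]$ be the value of the stored sample. Then
\[
A_0(s)=\lambda_0\bigl(D(m)-\delta_0-Y(s^+)\bigr),\qquad A_1(s)=\lambda_1\bigl(\zeta(s)-Y(s^+)\bigr).
\]
In particular $A_0(s)\le A_0(m,m)$. Subtracting the Bellman equation at $(m,m)$ from that at $s$ gives
\[
Y(s)\le\gamma\bigl(Y(s^+)+A_1(s)_+\bigr)\le\gamma\max\{Y(s^+),\zeta(s)\}.
\]
Convexity of $h$ gives $\zeta(s^+)\le\zeta(s)$, so iteration yields $Y(s^+)\le\gamma\zeta(s)_+$. If $\zeta(s)>0$, then $A_1(s)>0$. If $\zeta(s)\le0$, then $Y(s^+)=0$, $A_1(s)\le0$ and $A_0(s)=\lambda_0(D(m)-\delta_0)$. This proves the description of the idle set. It also shows that $Y(s^+)=0$ whenever idling is optimal at $s$.

\emph{An exchange inequality.} For $m\ge b\ge a\ge1$, let
\[
s_0=(b,b),\quad s_1=(b,a),\quad s_2=(m,b),\quad s_3=(m,a),\qquad \Sigma=U(s_3)+U(s_0)-U(s_1)-U(s_2).
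\]
We claim that $\Sigma\ge0$. Let $\Sigma^+$ be the same expression for $(m+1,b+1,a+1)$. Then
\[
\Sigma=\gamma(\Sigma^++\Theta),\qquad \Theta=A(s_3)+A(s_0)-A(s_1)-A(s_2).
\]
Direct substitution gives
\begin{align}
&G_u(s_3)+G_u(s_0)=G_u(s_1)+G_u(s_2)-\Sigma^+\quad(u=0,1),\qquad G_1(s_0)=0,\label{eq:ex1}\\
&G_0(s_0)-G_0(s_1)=Y(s_1^+)\ge0,\qquad G_0(s_0)-G_0(s_2)\ge-G_1(s_2).\label{eq:ex2}
\end{align}
The last inequality is equivalent to $f(m)-f(b)\le m-b$.

Let $u_1,u_2$ be optimal actions at $s_1,s_2$. We bound $\Theta$ from below by choosing actions at $s_3$ and $s_0$ as in the following table. Each bound follows from \eqref{eq:ex1} and \eqref{eq:ex2}. The second row also uses $Y(s_1^+)=0$.
\begin{center}
\begin{tabular}{ccccl}
\toprule
$u_1$ & $u_2$ & at $s_3$ & at $s_0$ & lower bound on $\Theta$\\
\midrule
idle or sense & idle & idle & $u_1$ & $0$\\
idle & sense & sense & idle & $-\lambda_0\Sigma^+$\\
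sense & sense & sense & sense & $-\lambda_0\Sigma^+$\\
idle or sense & comm & comm & $u_1$ & $\lambda_1G_1(s_1)-\lambda_1\Sigma^+$\\
comm & idle & comm & idle & $\lambda_1G_1(s_2)-\lambda_1\Sigma^+$\\
comm & sense & comm & sense & $(\lambda_1-\lambda_0)G_1(s_2)-\lambda_1\Sigma^+$\\
comm & comm & comm & comm & $-\lambda_1\Sigma^+$\\
\bottomrule
\end{tabular}
\end{center}
In every case $\Sigma\ge\gamma\min\{\Sigma^+,0\}$. By Lemma~\ref{lem:basic}, $\Sigma$ stays bounded under repeated shifts of $(m,b,a)$. Iteration therefore gives $\Sigma\ge0$.

\emph{Conclusion.} For the triple $(m+1,b+1,1)$, the exchange inequality reads
\[
f(m)-U(m+1,b+1)\ge f(b)-h(b).
\]
Since $U(m+1,b+1)\ge h(m)$, it follows that $D(m)\ge D(b)$. The same inequality is equivalent to $G_2\le G_0+G_1$.

Put $w=\lambda_0\delta_0=\lambda_1\delta_1\ge0$, and note that $\lambda_2\delta_2\ge w$. For $u=0,1$ we have $G_u\le(A+w)/\lambda_u$. By \eqref{eq:timesharing},
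\[
A_2\le\lambda_2\Bigl(\frac1{\lambda_0}+\frac1{\lambda_1}\Bigr)(A+w)-w\le A .
\]
The value function without the joint mode thus solves \eqref{eq:bellman}. By uniqueness it is the value function of the full problem, and the two problems have the same idle set. \qed

\end{document}
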